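# Conditional Quadratic Lower Bounds for the Characteristic Polynomial of Vandermonde, Cauchy and Signed Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The characteristic polynomial of a generic Toeplitz-like or Hankel-like matrix of constant displacement rank can be computed in subquadratic time. We show that this does not extend to the neighbouring structures, unless the randomized Orthogonal Vectors Hypothesis fails, and with it the Strong Exponential Time Hypothesis. Over large prime fields, time $O(n^{2-\varepsilon})$ is excluded in three cases: generic Vandermonde-like and Cauchy-like matrices of displacement rank one on arbitrary distinct nodes; plain Vandermonde and Cauchy matrices on arbitrary distinct nodes; and generic Toeplitz or Hankel matrices in which an arbitrary set of rows is negated. A constant number of leading coefficients is already hard, and for them the exponent 2 is optimal. We also construct Vandermonde and Cauchy matrices whose perturbations reproduce the spectrum of a given sparse matrix. They give an unconditional bound $\Omega(n^{\omega/2})$ for straight-line programs on generic complex nodes, where $\omega$ is the exponent of matrix multiplication.

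**Keywords.** Characteristic polynomial, displacement rank, Vandermonde matrix, Cauchy matrix, Toeplitz matrix, lower bound.

## 1 Introduction

We study which structured $n\times n$ matrices admit a subquadratic algorithm for the characteristic polynomial. The four classical displacement structures are the Toeplitz, Hankel, Vandermonde and Cauchy ones; definitions are recalled in Section 2. For linear systems and determinants they behave alike. The cost is $\tilde O(n)$ for constant displacement rank, and Pan's transformations carry an algorithm from one structure to the other three [13, 14].

For the characteristic polynomial, Wiedemann's method [19] takes $\tilde O(n^2)$ operations in all four cases, provided the minimal polynomial has degree $n$. Karpman, Pernet, Signargout and Villard [9] obtained the exponent $2-1/\omega$ for generic Toeplitz-like and Hankel-like matrices. Smaller exponents have since been reached for generic instances of two related problems, the bivariate resultant [15] and modular composition [12]. Pan's transformations are not similarities, so these results leave the Vandermonde and Cauchy structures open.

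We prove that the quadratic cost cannot be avoided for these two structures, assuming the Orthogonal Vectors Hypothesis (OVH, Section 3). For every $\varepsilon>0$ there is a constant $k$ such that no algorithm working over large prime fields finds the first $k$ coefficients in time $O(n^{2-\varepsilon})$ for all Vandermonde matrices, or for all Cauchy matrices, with distinct nodes (Theorem 5.4). For Vandermonde-like and Cauchy-like matrices the bound also holds when the generators are generic, as they are in [9], the nodes being arbitrary (Corollary 5.5).

The same bound applies very near the setting of [9]. That paper computes $\det(xI-T)$ for a generic Toeplitz or Hankel matrix $T$. If $S$ is an arbitrary diagonal matrix of signs, then $\det(xS-T)$ and $\det(xI-S-T)$ have exponent at least 2 under OVH, still for generic $T$.

The exponent is optimal for the first $k$ coefficients, since $kn$ matrix-vector products determine them. For a Toeplitz-like matrix they cost only $\tilde O(n)$, because its first $k$ powers have bounded displacement rank [9, Sec. 2.1]. Hence, under OVH, no subquadratic algorithm turns every Vandermonde or Cauchy matrix into a similar Toeplitz-like matrix of bounded displacement rank.

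We know of no earlier lower bound $n^{1+\Omega(1)}$, conditional or not, for the characteristic polynomial in these classes. The closest work is that of Lincoln, Vassilevska Williams and Williams [11] on short cycles in sparse digraphs. Through traces of powers, it gives the exponent $3/2$ for sparse matrices under a hypothesis on Max-3-SAT. There the positions of the non-zero entries encode the instance. A Vandermonde or Cauchy matrix offers no such freedom, since one node controls a whole row.

The proof has two parts. In Section 4 we count orthogonal pairs with traces of alternating products of diagonal and circulant matrices. Consistent choices are selected by a positive semidefinite form placed in the exponent of a variable. This device is due to Strassen [17] and was extended to cycles and hypergraphs by Vrana and Christandl [18]. Applying such a form to digits, to keep its values small, follows [1, 4]. In Section 5 we recover an alternating trace from traces of powers of single structured matrices, by multiplying groups of nodes by roots of unity and averaging.

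Those nodes are special, so generic nodes need another argument. In Section 6 we construct a Vandermonde matrix whose main block has square zero and whose perturbations simulate a given sparse matrix, together with a simpler Cauchy analogue. For generic complex nodes they yield the bound $\Omega(n^{\omega/2})$ for straight-line programs, without any hypothesis. They also yield the quadratic bound if OVH is assumed for machines with exact real arithmetic.

*Notation.* Rows and columns are numbered from zero, and $[0,B)$ is an interval of integers. Until Section 6, $\mathbb K=\mathbb F_p$ for a large prime $p$. The group of $M$-th roots of unity is $\mathbb U_M$. A *sign matrix* is diagonal with entries $\pm1$. The cyclic successor of $\ell\in\{1,\dots,k\}$ is $\ell^+$, and $|x|$ is the Euclidean norm.

## 2 Material for structured matrices

The Vandermonde matrix with nodes $a_i$ is $(a_i^j)_{i,j}$. The Cauchy matrix with row nodes $s_i$ and column nodes $t_j$ is $(1/(s_i-t_j))_{i,j}$. Its nodes are *distinct* if no two of all the $s_i$ and $t_j$ coincide.

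Let $Z$ be the lower shift matrix and let $G,H\in\mathbb K^{n\times\alpha}$. The Vandermonde-like and Cauchy-like matrices with generators $G,H$ are the solutions $A$ of, respectively,
$$A-\operatorname{diag}(a)\,A\,Z^{\mathsf T}=GH^{\mathsf T},\qquad \operatorname{diag}(s)\,A-A\operatorname{diag}(t)=GH^{\mathsf T}.$$
For fixed nodes their entries are bilinear in $G$ and $H$. Plain Vandermonde and Cauchy matrices have generators with $\alpha=1$.

### 2.1 Alternating Traces

The *first $k$ coefficients* of $A$ are $c_1,\dots,c_k$ in $\det(xI-A)=x^n+c_1x^{n-1}+\cdots$. They give $\operatorname{tr}A^j$ for $j\le k$ by Newton's identities. We view $\operatorname{tr}A^j$ as the sum, over closed walks of length $j$ on the indices, of the product of the entries met.

An *alternating trace* is an expression $\operatorname{tr}(D_1Y_1\cdots D_kY_k)$ with diagonal $D_\ell$ and constant $k$. The factors $Y_\ell$ may be rectangular. Invertible row and column scalings of the $Y_\ell$ can be absorbed in the $D_\ell$.

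**Lemma 2.1.** *An alternating trace is an explicit linear combination of $O((\log p)^k)$ alternating traces with the same $Y_\ell$ and diagonal entries in $\{0,1\}$. The same holds with diagonal entries in $\{\pm1\}$.*

*Proof.* Binary expansion gives $D_\ell=\sum_e2^eE_{\ell,e}$ with $0/1$ diagonal matrices $E_{\ell,e}$. Each such $E$ is the half-sum of the sign matrices $I$ and $2E-I$. The trace is linear in each $D_\ell$. ∎

### 2.2 Factorization of Circulant Matrices

Let $N=b^{g+1}$ with $g$ constant, and let $\xi\in\mathbb K$ have order $N$. Put $F_+=(\xi^{uv})_{u,v}$ and $F_-=(\xi^{-uv})_{u,v}$. Every circulant of order $N$ equals $F_+\Lambda F_-$, where the diagonal matrix $\Lambda$ is found by a Fourier transform.

A *copy matrix* is a $bN\times N$ matrix of zeros and ones with a single 1 in each row and $b$ ones in each column.

**Lemma 2.2.** *A circulant of order $N$ is a product of $2(g+1)$ matrices $\Phi^{\mathsf T}D\Phi'$, where $D$ is diagonal and $\Phi,\Phi'$ are copy matrices. The factors are found in $\tilde O(bN)$ operations.*

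*Proof.* The radix-$b$ algorithm of Cooley and Tukey [6] writes $F_\pm$ as a product of $g+1$ matrices, each supported on $b$ positions per row and per column. Permutations and diagonal factors, including $\Lambda$, are absorbed in these matrices. For each of them, list its $bN$ positions. Let $\Phi$ record their rows, $\Phi'$ their columns and $D$ their values. ∎

**Lemma 2.3.** *Let $\rho\in\mathbb K$ have order $M_0=2b^2N$. A copy matrix, and its transpose, can be written $DCD'C'D''$ in $\tilde O(bN)$ operations. Here $D,D',D''$ are diagonal, and each of $C,C'$ is a rectangular Cauchy matrix whose nodes are distinct and are known powers of $\rho$.*

*Proof.* For disjoint $X,Y\subset\mathbb K$, put $P_Y(x)=\prod_{y\in Y}(x-y)$ and
$$L_{X,Y}=\left(\frac{P_Y(x)}{(x-y)P_Y'(y)}\right)_{x\in X,\,y\in Y}.$$
By Lagrange's formula, $L_{X,Y}$ maps the values on $Y$ of a polynomial of degree less than $|Y|$ to its values on $X$. It is a scaled Cauchy matrix, and fast multipoint evaluation gives the scalings.

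Label the columns of the copy matrix $\Phi$ by $\mathbb U_N$ and its rows by $\mathbb U_{bN}$, so that row $z$ has its 1 in column $z^b$. For $\deg P<N$, the matrix $\Phi$ maps the values of $P$ on $\mathbb U_N$ to those of $P(x^b)$ on $\mathbb U_{bN}$.

Let $W=\{\rho^{2e+1}:0\le e<bN\}$. The powers $w^b$, $w\in W$, are distinct because $\rho^b$ has order $2bN$. Since $w^{b^2N}=-1$, we have $w\notin\mathbb U_{bN}$ and $w^b\notin\mathbb U_N$. The values of $P$ on $W^b$ are those of $P(x^b)$ on $W$, and $\deg P(x^b)<|W|$. Therefore
$$\Phi=L_{\mathbb U_{bN},W}\;L_{W^b,\mathbb U_N}.$$
The transpose of a Cauchy matrix is a Cauchy matrix up to sign. ∎

## 3 Material for conditional lower bounds

Algorithms run on a randomized word RAM, with error probability at most $1/3$ unless stated otherwise. Two vectors of zeros and ones are *orthogonal* if they have no 1 in a common position.

**Hypothesis (OVH).** *For every $\varepsilon>0$ there is an integer $c$ such that no algorithm decides in time $O(m^{2-\varepsilon})$ whether two lists of $m$ vectors, of length at most $c\log_2m$, contain an orthogonal pair with one vector from each list.*

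The randomized Strong Exponential Time Hypothesis implies OVH [20]. To our knowledge, neither is affected by the recent refutation of the 3SUM and APSP hypotheses [2].

**Lemma 3.1.** *Fix $C$. Given a large power of two $M$, one finds in expected time $\tilde O(\sqrt M)$ a prime $p$ with $M^C\le p\le M^{O(1)}$ and an element of order $M$ in $\mathbb F_p$.*

*Proof.* We use the quantitative form of Linnik's theorem [8, Cor. 18.8]. There is an absolute constant $L$ such that Chebyshev's function satisfies $\psi(x;M,1)=\Omega\big(x/(\varphi(M)\sqrt M)\big)$ for large $M$ and $x\ge M^L$.

Take $x=M^{\max(L,C+3,4)}$. Proper prime powers and primes below $M^C$ then contribute a negligible part of this bound. So a random integer below $x$ and congruent to 1 modulo $M$ is a suitable prime with probability $\Omega(1/(\sqrt M\log M))$. A quadratic non-residue raised to the power $(p-1)/M$ has order $M$. ∎

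Generic inputs are handled by the self-correction method of Gemmell and Sudan [7].

**Lemma 3.2.** *Let the entries of $A(\theta)$ be polynomials of degree at most 2 in $\theta\in\mathbb K^d$, and let $p>6k+1$. Suppose an algorithm returns $\operatorname{tr}A(\theta)^k$ with probability at least $9/10$ for uniformly random $\theta$. Then for every $\theta$, this trace is obtained from $6k+1$ calls with probability at least $7/10$.*

*Proof.* Draw $\theta'$ uniformly and call the algorithm at $\theta+t\theta'$ for $t=1,\dots,6k+1$. Each of these points is uniform. By Markov's inequality, more than $2k$ answers are wrong with probability less than $3/10$. Otherwise $\operatorname{tr}A(\theta+t\theta')^k$ is the only polynomial in $t$ of degree at most $2k$ that agrees with at least $4k+1$ answers. We find it and set $t=0$. ∎

## 4 A reduction from orthogonal vectors

Fix positive integers $c$ and $g$, and put $\kappa=cg$ and $k=2\kappa+1$. Implied constants may depend on $c$ and $g$. By repeating vectors and appending zero coordinates, we may assume that $m=B^g$ with $B=2^h$, and that the vectors have length $\kappa h$. This multiplies $m$ by at most $2^g$. Let $b$ be the least power of two with $b\ge2(\kappa+2)B$, and let $N=b^{g+1}$. Then
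$$b=O(m^{1/g}),\qquad N=O(m^{1+1/g}).\tag{1}$$

### 4.1 A Quadratic Form on Closed Walks

For $0\le t<k$ put $\beta_t=\kappa+1-\lfloor t/2\rfloor$ and $\gamma_t=\lceil t/2\rceil$. The walk $x_t=\beta_t\,i+\gamma_t\,j$ makes the steps $+j,-i,+j,-i,\dots$ The next lemma recognizes these walks using only weights attached to single positions and single steps.

**Lemma 4.1.** *There are integers $d_t,e_t$, depending only on $\kappa$, such that*
$$Q(x_0,\dots,x_{k-1})=\sum_{t=0}^{k-1}\left(d_t|x_t|^2+e_t|x_{t+1}-x_t|^2\right),\qquad x_k=x_0,$$
*is non-negative on $(\mathbb R^g)^k$. It vanishes exactly when $x_t=\beta_t\,i+\gamma_t\,j$ for some $i,j\in\mathbb R^g$ and all $t<k$.*

*Proof.* The $\beta_t$ are positive, and the ratios $\tau_t=\gamma_t/\beta_t$ increase strictly from $\tau_0=0$. Put $y_t=x_t/\beta_t$. By the Cauchy–Schwarz inequality,
$$\sum_{t=0}^{k-2}\frac{|y_{t+1}-y_t|^2}{\tau_{t+1}-\tau_t}-\frac{|y_{k-1}-y_0|^2}{\tau_{k-1}}\ \ge\ 0 .$$
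Equality holds exactly when all the quotients $(y_{t+1}-y_t)/(\tau_{t+1}-\tau_t)$ equal one vector $j$. This means that $y_t=i+\tau_tj$ with $i=y_0$.

The left side is a rational combination of the $|x_t|^2$ and of the products $x_t\cdot x_{t+1}$, taken cyclically. Substitute $2x_t\cdot x_{t+1}=|x_t|^2+|x_{t+1}|^2-|x_{t+1}-x_t|^2$ and clear denominators. ∎

### 4.2 Description of the Reduction

**Proposition 4.2.** *Let $m$ be large and $p>N^2$. The number of orthogonal pairs is obtained by interpolation from $O(b^2)$ alternating traces with $k$ circulant factors of order $N$. The factors of each trace are built in $\tilde O(N)$ operations.*

*Proof.* Index the two lists as $(u_i)$ and $(v_j)$ with $i,j\in\mathcal I=[0,B)^g$. Cut each vector into $\kappa$ words of $h$ bits, read as integers $u_{i,\ell},v_{j,\ell}\in[0,B)$. We write $r\perp r'$ for orthogonal words.

Let $\Omega=[0,b/2)^{g+1}$, with points written $X=(x,r)$ where $x\in\mathbb Z^g$. The allowed positions at time $t$ form the set $\Omega_t$, equal to $\Omega$ for odd $t$ and to $\{(x,r)\in\Omega:r=0\}$ for even $t$. The allowed steps are, for $1\le\ell\le\kappa$,
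$$\Sigma_{2\ell-2}=\{(j,v_{j,\ell}):j\in\mathcal I\},$$
$$\Sigma_{2\ell-1}=\{(-i,-r):i\in\mathcal I,\ r\in[0,B),\ r\perp u_{i,\ell}\}.$$
The closing step is free: $\Sigma_{k-1}=\Omega-\Omega$. Define
$$P(z)=\sum z^{Q(x_0,\dots,x_{k-1})},$$
where the sum runs over closed walks with $X_t=(x_t,r_t)\in\Omega_t$ and $X_{t+1}-X_t\in\Sigma_t$. By Lemma 4.1 this is a polynomial of degree $O(b^2)$.

We claim that $P(0)$ counts the orthogonal pairs. If $Q=0$, then $x_t=\beta_ti+\gamma_tj$, and the first two steps show that $i,j\in\mathcal I$. Since $r_{2\ell-2}=0$, step $2\ell-2$ forces $r_{2\ell-1}=v_{j,\ell}$. Since $r_{2\ell}=0$, step $2\ell-1$ is allowed exactly when $v_{j,\ell}\perp u_{i,\ell}$. So the walk is determined by an orthogonal pair. Conversely, each orthogonal pair gives such a walk, which stays in $\Omega$ because $\beta_t+\gamma_t\le\kappa+2$. Different pairs give different walks. The count is at most $m^2<p$, so it is determined modulo $p$.

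For $X\in\mathbb Z^{g+1}$, let $\langle X\rangle$ be its inner product with $(1,b,\dots,b^g)$, reduced modulo $N$. This map is injective on $\Omega-\Omega$, whose coordinates lie strictly between $-b/2$ and $b/2$. That set contains $\Omega$ and all the $\Sigma_t$. For $z\in\mathbb K\setminus\{0\}$ we may therefore define two matrices, with all unspecified entries zero:

- $D_t$ is diagonal, with entry $z^{d_t|x|^2}$ at index $\langle X\rangle$ for $X=(x,r)\in\Omega_t$;
- $C_t$ is circulant, with entry $z^{e_t|y|^2}$ at every position $(w,w+\langle Y\rangle)$ for $Y=(y,r)\in\Sigma_t$.

Then $\operatorname{tr}(D_0C_0\cdots D_{k-1}C_{k-1})=P(z)$, and $O(b^2)$ non-zero values of $z$ determine $P$. ∎

## 5 Lower bounds based on averaging

*Principle of the reductions.* We place the factors of an alternating trace in one matrix $A$, on disjoint sets of indices called *layers*. The structure of $A$ forces many unwanted entries. To cancel them, we let each layer depend on a root of unity and average $\operatorname{tr}A^k$ against a character that is non-trivial for every layer. A walk that misses a layer averages to zero, so a surviving walk of length $k$ meets each of the $k$ layers once. It remains to force their order.

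We say that an alternating trace *reduces to a class in order $n$* if it is a linear combination of $(\log p)^{O(1)}$ values $\operatorname{tr}A^j$, where $j$ is bounded by a constant and $A$ is a matrix of the class of order $O(n)$. The matrices and the coefficients must be computable in time $n(\log p)^{O(1)}$.

We keep $b$ and $N$ from Section 4 and assume $p>N^2$. We are given a root of unity of order $M=2r^2b^2N$, where $r$ is a constant power of two that exceeds every number of factors below. In each proof, $k$ denotes the current number of factors.

### 5.1 The Reduction for Signed Toeplitz and Hankel Matrices

The four *signed classes* consist of the matrices $ST$, $S+T$, $SH$ and $S+H$, where $S$ is a sign matrix, $T$ is Toeplitz and $H$ is Hankel. Note that $\det(xI-ST)=\det S\cdot\det(xS-T)$.

**Proposition 5.1.** *An alternating trace with circulant factors of order $N$ reduces to each signed class in order $N$.*

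*Proof.* Append identity factors so that $k$ is even and at least 4. By Lemma 2.1 it suffices to compute $\Theta=\operatorname{tr}(S_1T_1\cdots S_kT_k)$, with sign matrices $S_\ell$ and Toeplitz matrices $T_\ell$. Let $n=2^{k+2}N$, and let layer $\ell$ be $2^{\ell+1}N+[0,N)$.

An index of layer $\ell'$ minus an index of layer $\ell$ is at distance less than $N$ from $2N(2^{\ell'}-2^\ell)$. For $\ell\ne\ell'$ the integers $2^{\ell'}-2^\ell$ are non-zero and pairwise distinct. Hence there is a Toeplitz matrix $T$ of order $n$ whose block $(\ell,\ell^+)$ is $T_\ell$ for every $\ell$, and whose other blocks $(\ell,\ell')$ are zero.

For $y\in\{\pm1\}^k$, let $S(y)$ equal $y_\ell S_\ell$ on layer $\ell$ and the identity outside the layers. Average $y_1\cdots y_k\operatorname{tr}\big((S(y)T)^k\big)$ over $y$. A surviving walk meets each layer once, and the zero blocks force the cyclic order. There are $k$ choices for the starting layer, so the average is $k\Theta$.

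In $\operatorname{tr}\big((S(y)+T)^{2k}\big)$, a walk consists of loops from $S(y)$ and steps from $T$. A surviving walk has a loop in every layer, and so needs at least $k$ steps. It thus has exactly $k$ loops and $k$ steps, which alternate. The average is $2k\Theta$.

For the Hankel classes, let $J$ be the reversal matrix. Put $H_\ell=T_\ell J$ for odd $\ell$ and $H_\ell=JT_\ell$ for even $\ell$, and replace $S_\ell$ by $JS_\ell J$ for even $\ell$. The $H_\ell$ are Hankel and the product is unchanged. Sums of indices from layers $\ell$ and $\ell'$ lie in $2N(2^\ell+2^{\ell'})+[0,2N)$, and these intervals are disjoint for distinct multisets $\{\ell,\ell'\}$. So there is a Hankel matrix with blocks $H_\ell$ at $(\ell,\ell^+)$, their transposes at $(\ell^+,\ell)$, and zero at the other $(\ell,\ell')$. Both orientations of the cycle now survive. They contribute equally by symmetry, so the averages are $2k\Theta$ and $4k\Theta$. ∎

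### 5.2 The Reduction for Vandermonde Matrices

**Proposition 5.2.** *An alternating trace with circulant factors of order $N$ reduces to Vandermonde matrices with distinct nodes in order $N$.*

*Proof.* Let $\zeta$ have order $r^2N$, and put $\eta=\zeta^r$ and $\xi=\eta^r$. After diagonalizing the circulants, the factors are $(\xi^{\sigma_\ell uv})_{u,v}$ with $\sigma_\ell=\pm1$, for $1\le\ell\le k<r$. Define $a_{\ell,u}=\zeta^\ell\eta^{\sigma_\ell u}$ and
$$(Y_\ell)_{u,v}=a_{\ell,u}^{\,rv+\ell^+}=a_{\ell,u}^{\,\ell^+}\;\xi^{\sigma_\ell uv}\;\eta^{\ell v},\qquad u,v\in[0,N).$$
The $Y_\ell$ are invertible scalings of the given factors. By Lemma 2.1 it suffices to compute $\Theta=\operatorname{tr}(E_1Y_1\cdots E_kY_k)$ for $0/1$ diagonal matrices $E_\ell$.

Let $n=rN$, and let layer $\ell$ consist of the indices $ru+\ell$. Such an index is *active* if $(E_\ell)_{u,u}=1$. For $y\in\mathbb U_r^k$, let $V(y)$ have the node $y_\ell a_{\ell,u}$ at each active index $ru+\ell$, and the node $\eta^i$ at every other index $i$.

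These nodes are distinct. The active nodes of layer $\ell$ lie in the coset $\zeta^\ell\mathbb U_{rN}$, the other nodes are distinct elements of $\mathbb U_{rN}$, and these $k+1$ cosets are disjoint. Within a layer, the $r$-th powers $\eta^\ell\xi^{\sigma_\ell u}$ are distinct.

Average $\prod_\ell y_\ell^{-\ell^+}\cdot\operatorname{tr}V(y)^k$ over $y$. Since $\ell^+\not\equiv0\pmod r$, a surviving walk contains an active index of every layer, hence exactly one. The exponent of $y_\ell$ in its weight is then the index visited just after layer $\ell$. The walk survives exactly when, for every $\ell$, this index is congruent to $\ell^+$ modulo $r$. In that case it follows the layers in cyclic order, with weights from the $Y_\ell$. The average is $k\Theta$. ∎

### 5.3 The Reduction for Cauchy Matrices

**Proposition 5.3.** *An alternating trace with circulant factors of order $N$ reduces to Cauchy matrices with distinct nodes in order $bN$.*

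*Proof.* Let $\zeta$ have order $M=r^2M_0$, and put $\rho=\zeta^{r^2}$. By Lemmas 2.2 and 2.3 we may assume that factor $\ell$ is a Cauchy matrix $(1/(\sigma_{\ell,u}-\tau_{\ell,v}))_{u,v}$ with distinct nodes in $\mathbb U_{M_0}$. Its size is $N_\ell\times N_{\ell^+}$ with $N_\ell\le bN$, and $1\le\ell\le k<r$.

The nodes are known powers of $\rho$. We can thus find $s_{\ell,u},t_{\ell,v}\in\zeta^\ell\mathbb U_{rM_0}$ with $s_{\ell,u}^r=\zeta^{r\ell}\sigma_{\ell,u}$ and $t_{\ell,v}^r=\zeta^{r\ell}\tau_{\ell,v}$. All these $r$-th powers are distinct, because the cosets $\zeta^{r\ell}\mathbb U_{M_0}$ are disjoint. The matrices
$$(Y_\ell)_{u,v}=\frac{s_{\ell,u}^{\,\ell}\;t_{\ell,v}^{\,r-1-\ell}}{s_{\ell,u}^r-t_{\ell,v}^r}$$
are invertible scalings of the given factors. Again it suffices to compute $\Theta=\operatorname{tr}(E_1Y_1\cdots E_kY_k)$ for $0/1$ diagonal matrices $E_\ell$.

Layer $\ell$ consists of the pairs $(\ell,u)$ with $u<N_\ell$, and $(\ell,u)$ is active if $(E_\ell)_{u,u}=1$. For $y,z\in\mathbb U_r^k$ we define a Cauchy matrix $C(y,z)$ on these indices:

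- an active index $(\ell,u)$ has row node $y_\ell s_{\ell,u}$;
- an active index $(\ell^+,v)$ has column node $z_\ell t_{\ell,v}$;
- the remaining nodes, at most $2kbN\le rM_0$ in number, are fixed distinct elements of $\mathbb U_{rM_0}$.

The active nodes lie outside $\mathbb U_{rM_0}$ and have distinct $r$-th powers, so all nodes are distinct.

Average $\prod_\ell y_\ell^{-\ell}z_\ell^{\ell+1}\cdot\operatorname{tr}C(y,z)^k$ over $y$ and $z$. A walk with no active index in layer $\ell$ does not depend on $y_\ell$, so it averages to zero. A surviving walk therefore has exactly one index in each layer, and that index is active. Consider its step from $(\ell,u)$ to some $(\lambda^+,v)$. With $s=s_{\ell,u}$ and $t=t_{\lambda,v}$, the weight of this step is
$$\frac1{y_\ell s-z_\lambda t}=\frac1{s^r-t^r}\sum_{e=0}^{r-1}(y_\ell s)^e(z_\lambda t)^{r-1-e}.$$
No other step involves $y_\ell$ or $z_\lambda$. Averaging over $y_\ell$ keeps only $e=\ell$, and averaging over $z_\lambda$ keeps only $e=\lambda$. The step contributes $(Y_\ell)_{u,v}$ if $\lambda=\ell$, and zero otherwise. The average is $k\Theta$. ∎

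### 5.4 Cost Analysis

We call an algorithm *$\varepsilon$-fast* if, for some constant $C$, it works for all $n$ and all primes $p\ge n^C$ in time $n^{2-\varepsilon}(\log p)^{O(1)}$.

**Theorem 5.4.** *Assume OVH. For every $\varepsilon>0$ there is an integer $k$ such that no $\varepsilon$-fast algorithm computes the first $k$ coefficients of every matrix in any one of the following classes:*

1. *Vandermonde matrices with distinct nodes;*
2. *Cauchy matrices with distinct nodes;*
3. *one of the four signed classes.*

In particular there is no $\varepsilon$-fast algorithm for the whole characteristic polynomial. In the first two classes the matrices are non-singular, and their determinant costs only $\tilde O(n)$ operations.

*Proof.* We may assume $\varepsilon\le1$. Let $c$ be the constant given by OVH for $\varepsilon/2$, and let $g=\lceil18/\varepsilon\rceil$. These determine $r$ and the exponents $j$ used in Propositions 5.1–5.3. Let $k$ be the largest of these exponents.

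Suppose an $\varepsilon$-fast algorithm exists, with constant $C\ge2$. Given two lists of $m$ vectors, apply Lemma 3.1 to $M=2r^2b^2N$. For large $m$, every matrix constructed has order $n\le M$, so $p\ge n^C$. We also have $p>N^2$ and $\log p=O(\log m)$.

By Proposition 4.2 and the relevant one of Propositions 5.1–5.3, the orthogonal pairs are counted with $\tilde O(b^2)$ calls on matrices of order $O(bN)$. Each call is repeated $O(\log m)$ times and the majority answer is kept, so all answers are correct with high probability. By (1), the total time is
$$\tilde O\left(b^2(bN)^{2-\varepsilon}\right)\subseteq\tilde O\left(m^{2-\varepsilon+6/g}\right)\subseteq O\left(m^{2-\varepsilon/2}\right).$$
This includes the search for $p$, the construction of the matrices and the interpolation. It contradicts the choice of $c$. ∎

**Corollary 5.5.** *Assume OVH, fix $\alpha\ge1$, and let $\varepsilon$ and $k$ be as above. No $\varepsilon$-fast algorithm returns the first $k$ coefficients with probability at least $9/10$ in any one of the following settings:*

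1. *for every choice of distinct nodes, on a Vandermonde-like matrix with uniformly random generators in $\mathbb K^{2n\alpha}$;*
2. *the same for Cauchy-like matrices;*
3. *for every sign matrix $S$, in a given signed class, when the $2n-1$ Toeplitz or Hankel coefficients are uniformly random.*

This covers algorithms that are correct outside a hypersurface of degree $n^{O(1)}$, which is the kind of genericity used in [9]. By the Schwartz–Zippel lemma, such a hypersurface contains at most a tenth of the inputs once $C$ is large. It may depend on $p$, on the nodes and on $S$.

*Proof.* With the nodes or $S$ fixed, the entries have degree at most 2 in the parameters. Lemma 3.2 gives an $\varepsilon$-fast algorithm for $\operatorname{tr}A^j$, $j\le k$, on all parameter values. These include the plain Vandermonde and Cauchy matrices. The proof of Theorem 5.4 uses only these traces. ∎

## 6 Special matrices for generic nodes

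An algorithm for generic *nodes* could fail on all the matrices of Section 5. We now work over $\mathbb C$ and use limits, which tolerate small perturbations. The special points below may have repeated nodes.

Let $A\in\mathbb C^{\nu\times\nu}$, with $\nu$ odd, be given by $\Delta$ *slots* in each row. Slot $(u,c)$, for $c\in[0,\Delta)$, adds a value $w_{u,c}$ to the entry in row $u$ and column $v(u,c)$. Define $\hat A$, indexed by the slots, by
$$\hat A_{(u,c),(u',c')}=\begin{cases}w_{u,c}&\text{if }u'=v(u,c),\\0&\text{otherwise.}\end{cases}$$
Comparing closed walks gives $\operatorname{tr}\hat A^k=\operatorname{tr}A^k$ for all $k\ge1$.

### 6.1 A Cauchy Point

**Proposition 6.1.** *For every $n\ge\nu\Delta$ there are Cauchy matrices $C(\delta)$ of order $n$ such that $\delta^k\operatorname{tr}C(\delta)^k=\operatorname{tr}A^k+O(\delta)$ as $\delta\to0$, for all $k\ge1$.*

*Proof.* Give slot $(u,c)$ the column node $u$. Its row node is $v(u,c)+\delta/w_{u,c}$, or $-1$ if $w_{u,c}=0$. Any further index has row node $-1$ and column node $-2$. Up to $O(\delta)$, the matrix $\delta C(\delta)$ is then $\hat A$ bordered with zeros. ∎

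### 6.2 A Vandermonde Point

**Proposition 6.2.** *For every $n\ge4\nu(2\Delta+1)$ there are nodes $a_i$, each zero or a root of unity, and one distinguished index for each slot, none of them depending on the values $w_{u,c}$, with the following property. Let $V(\delta)$ be the Vandermonde matrix obtained by multiplying the node of each slot $(u,c)$ by $1+\delta w_{u,c}$. Then for all $k\ge1$,*
$$\operatorname{tr}V(\delta)^{2k}=1+2(2\nu^2\delta)^k\operatorname{tr}A^k+O(\delta^{k+1}),\qquad\operatorname{tr}V(\delta)^{2k-1}=1+O(\delta^k).$$

The whole spectrum of $A$ is thus encoded. Taking $\delta=\eta^2/(2\nu^2)$ and applying Newton's identities gives, coefficient by coefficient,
$$\lim_{\eta\to0}\frac{\det(I-xV(\delta)/\eta)}{1-x/\eta}=\det(I-x^2A).$$
The mechanism is the square-root splitting of Jordan blocks of size two, as in Lidskii's perturbation theory [10]. The construction realizes it with Vandermonde nodes.

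*Proof.* Let $\xi$ be a primitive $\nu$-th root of unity. Let $\mathcal O$ be the set of indices $2\nu t+o$ with $t\in[0,4\Delta+2)$ and $o$ odd in $[0,2\nu)$. As $\nu$ is odd, $o$ takes each residue $u$ modulo $\nu$ once. For each $o$ we form one pair and $\Delta$ quadruples of indices:

- for $t=0,1$ the nodes are $-\xi^u$ and $\xi^u$;
- for $t=4c+2,\dots,4c+5$ the nodes are $\xi^{-v(u,c)}$ times the signs $+,-,-,+$. The first of these four indices is the one attached to slot $(u,c)$.

All indices outside $\mathcal O$, including 0, have node zero. Their rows are $(1,0,\dots,0)$, so the only closed walk of non-zero weight through them stays at index 0. Hence $\operatorname{tr}V(\delta)^j=1+\operatorname{tr}U(\delta)^j$, where $U(\delta)$ is the principal submatrix on $\mathcal O$.

Write $U=U(0)$ and $\Gamma=\operatorname{diag}(j)_{j\in\mathcal O}$. Let $W$ be diagonal, with $w_{u,c}$ at the index of each slot and zero elsewhere. Then
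$$R:=U(\delta)-U=\delta\,WU\Gamma+O(\delta^2).$$

For $i,l\in\mathcal O$ we have
$$(U^2)_{i,l}=\sum_{j\in\mathcal O}a_i^ja_j^l,\qquad(U\Gamma U)_{i,l}=\sum_{j\in\mathcal O}j\,a_i^ja_j^l.$$
Within a pair or a quadruple, $a_i^j$ is constant because $a_i^{2\nu}=1$. Since $l$ is odd, $a_j^l$ is a constant times the sign of index $j$. The signs sum to zero in each group, so $U^2=0$.

The sum of the signs weighted by $j$ is $2\nu$ on a pair and 0 on a quadruple. If $i$ is the index of slot $(u,c)$, it follows that
$$(U\Gamma U)_{i,l}=2\nu\sum_{e=0}^{\nu-1}\xi^{e(l-v(u,c))}=\begin{cases}2\nu^2&\text{if }l\equiv v(u,c)\pmod\nu,\\0&\text{otherwise.}\end{cases}$$
Thus $WU\Gamma U$ has zero rows outside the slots, and its principal submatrix on the slots is $2\nu^2\hat A$.

Now expand $\operatorname{tr}\big((U+R)^j\big)$ into words. We have $\operatorname{tr}U=0$, and a word with two cyclically adjacent letters $U$ has trace zero. Every other word has at least $\lceil j/2\rceil$ letters $R$, which settles the odd case. For $j=2k$, only the two alternating words have exactly $k$ such letters. Each has trace $\delta^k\operatorname{tr}\big((WU\Gamma U)^k\big)+O(\delta^{k+1})$. ∎

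### 6.3 Lower Bounds for Generic Nodes

**Theorem 6.3.** *A straight-line program over $\mathbb C$, with divisions allowed, that computes the first six coefficients of the $n\times n$ Vandermonde or Cauchy matrix with indeterminate nodes has length $\Omega(n^{\omega/2})$.*

Here $\omega$ is the infimum of the feasible exponents over $\mathbb C$. Programs of length $n^{1+o(1)}$ would therefore imply $\omega=2$.

*Proof.* Let a rational function $f$ be computed in length $L$. Its gradient is computed in length $O(L)$ [3]. Expand the gradient program at a point where no divisor vanishes. As in [16], each multiplication or division adds at most one product of two linear forms to a spanning set for the quadratic Taylor terms. The tensor of third derivatives of $f$ at this point therefore has rank $O(L)$. Such points are dense. By continuity, this tensor has border rank $O(L)$ wherever $f$ is regular, and so do its restrictions and their limits.

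Take $d=\Theta(\sqrt n)$ odd with $12d(2d+1)\le n$. Let $A$ be block cyclic with three $d\times d$ blocks $X,Y,Z$. Then $\nu=3d$, $\Delta=d$ and $\operatorname{tr}A^3=3\operatorname{tr}(XYZ)$. We restrict the third derivatives to one slot variable from each block.

In the Vandermonde case, take $f=\operatorname{tr}V^6$ at the nodes $a_i$ of Proposition 6.2. Its cubic Taylor term in the slot variables is a non-zero multiple of $\operatorname{tr}(XYZ)$. So the restricted tensor is that of $d\times d$ matrix multiplication.

In the Cauchy case, take $f=\operatorname{tr}C^3$ and write each slot value as $1/(1-w')$. The nodes of Proposition 6.1 are affine in the variables $w'$. As $\delta\to0$, the function $\delta^3f$ tends to $3\operatorname{tr}(XYZ)$ uniformly near $w'=0$. Its restricted third derivatives at $w'=0$ thus tend to three times the matrix multiplication tensor.

That tensor has border rank at least $d^\omega$ [5]. Hence $L=\Omega(d^\omega)$ in both cases. ∎

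For the last result, a *real RAM* is a word RAM with additional real registers, on which $+,-,\times,/$ and comparisons are exact and have unit cost. Assuming OVH for this machine is formally stronger than the hypothesis of Section 3.

**Theorem 6.4.** *Assume OVH for the randomized real RAM. For every $\varepsilon>0$ there is an integer $k_0$ such that no uniform algebraic algorithm over $\mathbb C$ computes, in $O(n^{2-\varepsilon})$ steps, the first $k_0$ coefficients of all Vandermonde matrices with nodes outside a hypersurface of degree $n^{O(1)}$. The same holds for Cauchy matrices.*

*Proof.* Choose $c$, $g$ and $p$ as in Theorem 5.4. Apply Proposition 4.2 and Lemma 2.2, absorb the outer diagonal matrices into the inner ones, and apply Lemma 2.1. We are left with $\tilde O(b^2)$ traces, modulo $p$, of products of a constant number $k$ of matrices $\Phi^{\mathsf T}E\Phi'$, where $E$ is a $0/1$ diagonal matrix. Set $k_0=2k$.

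Arrange the factors of one product in a block cyclic integer matrix $A$, and add a zero row and column. This matrix has odd order $\nu=kN+1$ and $\Delta=b$ slots per row, with values in $\{0,1\}$. The integer $\operatorname{tr}A^k$ is $k$ times the trace of the product, so it suffices to compute it. Form $V(\delta)$ or $C(\delta)$, of order $n=O(bN)$, with $\delta=n^{-3k-2}$.

On the disc $|z|\le1/n$ we have $|\operatorname{tr}V(z)^{2k}|\le(3n)^{2k}$. By Cauchy's estimates, the remainder in Proposition 6.2 is at most $2(3n)^{2k}(n\delta)^{k+1}$. In Proposition 6.1, each entry of $\delta C(\delta)$ is within $2\delta$ of its limit. Hence both
$$\frac{\operatorname{tr}V(\delta)^{2k}-1}{2(2\nu^2\delta)^k}\qquad\text{and}\qquad\delta^k\operatorname{tr}C(\delta)^k$$
are within $O(1/n)$ of $\operatorname{tr}A^k$.

As functions of the nodes, these two expressions have partial derivatives bounded by $n^{O(1)}$ as long as each node moves by at most $\delta/4$. The error therefore stays $O(1/n)$ if each node moves by at most $n^{-C'}$, for a large constant $C'$. Within that distance, draw each node independently from a grid of Gaussian rationals with $O(\log n)$ bits. Choose the grids with at least ten times as many points as the degree of the hypersurface. The nodes then avoid it with probability at least $9/10$.

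We run the assumed algorithm on these nodes and recover $\operatorname{tr}A^k$ by rounding, which takes $O(\log n)$ comparisons. Majority voting and the cost analysis of Theorem 5.4 now contradict the hypothesis. ∎
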